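\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\capv}{cap}

\title{\bf Computing Feasible EF1 Allocations with\\ Fewer Queries and Weaker Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider feasible envy-freeness up to one good (FEF1) for $n$ agents with nonnegative additive valuations and downward-closed constraints on $m$ goods, where unallocated goods form a charity. Lim and Teh compute an FEF1 allocation with $O(n^2m^2)$ queries to membership oracles and $(1-1/(2m))$-approximate optimization oracles. We show that $O(n^2m\min\{n,m\})$ queries suffice, even with $(1-c/m)$-approximate oracles for any constant $c<1$. For every fixed $n\ge2$, we prove matching limits: $\Omega(m)$ queries are necessary even with exact oracles, and polynomially many queries suffice if and only if the relative error is at most $1/m+O(1/m^2)$. For a single agent, the critical constant is $c=2$ instead. Under generalized assignment constraints, our algorithm is strongly polynomial and takes $O(n^2m^2\min\{n,m\}\log m)$ time, improving on the previous bound of $\widetilde O(n^2m^4)$.
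\end{abstract}

\section{Introduction}

When indivisible resources are shared, the recipients often cannot use everything that they would like to have. A laboratory can install only as much donated equipment as its technicians can maintain, and the same instrument may demand far more work in one laboratory than in another. \emph{Generalized assignment constraints} model this by giving every agent a budget and her own size for each good. The goods that nobody receives are said to go to a \emph{charity}.

A standard fairness requirement in this setting is \emph{feasible envy-freeness up to one good (FEF1)}. An agent considers each set that she could accept and that lies within another agent's bundle or within the charity. She must like her own bundle at least as much as this set without its best good. \citet{wu} studied this notion under \emph{budget constraints}, where sizes do not depend on the agent, and \citet{barmanb} proved that an even stronger notion can always be satisfied under generalized assignment constraints.

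Efficient algorithms were found only recently, by \citet{hu} for budget constraints and by \citet{lim} for generalized assignment constraints. The main theorem of \citet[Theorem~3.1]{lim} covers arbitrary downward-closed constraints. For $n$ agents and $m$ goods, it gives an FEF1 allocation after $O(n^2m^2)$ oracle queries, provided that each agent's value can be maximized over her feasible bundles with relative error $1/(2m)$. Under generalized assignment constraints, the running time is $O(n^2m^5)$, or $\widetilde O(n^2m^4)$ with faster knapsack algorithms. \citet{lim} also proved that an error of $c/m$ with $c>2$ forces exponentially many queries. They left open the gap between $1/(2m)$ and $2/m$, and asked whether their $O(nm^2)$ bundle updates can be reduced.

In this paper, we close the gap and reduce the numbers of updates and queries. For any fixed number $n\ge2$ of agents, our query bound is linear in $m$, and we show that this is optimal.

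\subsection{Our Results}

Valuations are nonnegative, additive, and given explicitly. Throughout, we write $\nu:=\min\{n,m\}$.

In Section~\ref{sec:alg}, we compute an FEF1 allocation under downward-closed constraints with $O(n\nu m)$ bundle updates and $O(n^2\nu m)$ queries, using oracles of error $c/m$ for any constant $c<1$ (Theorem~\ref{thm:main}). Both counts improve on those of \citet{lim} by a factor of $m/\nu$. In fact, the oracles only need to match each feasible set up to a fixed fraction $\rho<1$ of the value of its best good. The approximate envy-freeness up to any good that \citet{lim} obtain can be retained as well, at the cost of a logarithmic factor when the error is $1/(2m)$ (Theorem~\ref{thm:fefx}). Under generalized assignment constraints, our weaker oracle can be implemented in $O(m\log m)$ time, which gives a total running time of $O(n^2\nu m^2\log m)$ (Corollary~\ref{cor:gap}).

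The main obstacle is the \emph{repair} step of the earlier algorithms. When a set is too valuable to be handed out whole, some agent receives it with one good removed. This may help her very little, and a single agent can undergo $\Omega(m^2)$ repairs \citep[Proposition~3.8]{lim}. We let the agent \emph{claim} the whole set and postpone the choice of the missing good. Claims may overlap, but we ensure that they form a forest. Any one claim can then be honored in full while each of the others loses only one good. After at most $\nu$ claims, either the algorithm stops or some set is handed out whole, and the latter happens only $O(m)$ times per agent.

In Section~\ref{sec:limits}, we prove matching limits in the oracle model. For fixed $n\ge2$, polynomially many queries suffice exactly when the error is at most $1/m+O(1/m^2)$ (Corollary~\ref{cor:threshold}). For one agent, an error of $2/(m+1)$ suffices (Theorem~\ref{thm:one}), so the constant $2$ in the lower bound of \citet{lim} is tight in that case. Finally, two agents require $\Omega(m)$ queries even if the oracles are exact and the algorithm is randomized (Theorem~\ref{thm:linear}). Table~\ref{tab} compares these results with the earlier ones.

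\begin{table}[t]
\caption{Computing FEF1 allocations for nonnegative additive valuations. The upper part concerns downward-closed constraints given by oracles. Here $c$ is a constant and $\nu=\min\{n,m\}$.}
\label{tab}
\begin{center}\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Complexity & Reference\\
\midrule
Error $1/(2m)$ & $O(n^2m^2)$ queries & \citet{lim}\\
Error $c/m$ with $c<1$ & $O(n^2\nu m)$ queries & Theorem~\ref{thm:main}\\
Exact oracles, $n\ge2$ & $\Omega(m)$ queries & Theorem~\ref{thm:linear}\\
Error $1/m+O(1/m^2)$ & Polynomially many queries & Theorem~\ref{thm:threshold}\\
Error $c/m$ with $c>1$, $n\ge2$ & $2^{\Omega(m)}$ queries & Corollary~\ref{cor:threshold}\\
Error $2/(m+1)$, $n=1$ & At most $m$ queries & Theorem~\ref{thm:one}\\
Error $c/m$ with $c>2$, $n=1$ & $2^{\Omega(m)}$ queries & \citet{lim}\\
\midrule
Generalized assignment constraints & $\widetilde O(n^2m^4)$ time & \citet{lim}\\
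 & $O(n^2\nu m^2\log m)$ time & Corollary~\ref{cor:gap}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Related Work}

For identical valuations under budget constraints, \citet{gan} and \citet{barmana} gave efficient algorithms for relaxations of FEF1. The current version of \citet{hu} handles general additive valuations under budget constraints, also with $O(n^2m^2)$ knapsack calls and $\widetilde O(n^2m^4)$ time.

Repeatedly handing out a minimal envied subset of the charity is an idea of \citet{chaudhury}, which \citet{barmanb} brought to the constrained setting. We take the single-pass shrinking procedure from \citet{lim}; \citet{hu} use a similar one. Our exchanges of claims resemble deferred acceptance \citep{gale}. Rooting a forest so that each agent loses at most one good is familiar from the rounding of fractional assignments \citep{lenstra,bezakova}.

A separate line of work counts the queries needed to find an EF1 allocation when there are no constraints and the valuations are unknown \citep{oh}. For a fixed number of additive agents, polylogarithmically many queries suffice in that model \citep{dupre,lin}. In our model, the values are known and the constraints are not. Our linear lower bound hides a path, as do lower bounds for local search \citep{aldous}; \citet{plaut} earlier used local search to prove query lower bounds in fair division.

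\section{Preliminaries}

There is a set $N=[n]=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge2$ goods. Agent $i$ has a nonnegative additive valuation $v_i$ and a family $\F_i\subseteq2^M$ of \emph{feasible} sets. The family is \emph{hereditary}: it contains $\varnothing$ and is closed under taking subsets. Under generalized assignment constraints, $\F_i=\{S:\sum_{g\in S}s_i(g)\le B_i\}$ for given sizes $s_i(g)>0$ and a budget $B_i\ge0$.

An \emph{allocation} consists of disjoint bundles $A_i\in\F_i$, and its \emph{charity} is $M\setminus\bigcup_iA_i$. The \emph{utility} of agent $i$ is $v_i(A_i)$, and her \emph{targets} are the charity and the bundles of the other agents. Let
\[
f_i(Y):=v_i(Y)-\max_{g\in Y}v_i(g)\quad\text{for }Y\ne\varnothing,\qquad f_i(\varnothing):=0.
\]
Removing any one good from $Y$ leaves a value of at least $f_i(Y)$.

\begin{definition}[FEF1 and FEFx]
An allocation is \emph{FEF1} if $v_i(A_i)\ge f_i(Y)$ whenever $Y\in\F_i$ is a subset of a target of $i$. It is \emph{$\gamma$-FEFx} if $v_i(A_i)\ge\gamma v_i(Y)$ whenever $Y\in\F_i$ is a proper subset of a target of $i$. We add ``between agents'' when the charity is exempt from the condition.
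\end{definition}

\begin{definition}[Oracles]
A \emph{membership oracle} for agent $i$ decides whether a given set lies in $\F_i$. An \emph{optimization oracle} maps each $D\subseteq M$ to a subset $K_i(D)\subseteq D$ that lies in $\F_i$. Letting $Y$ range over all nonempty subsets of $D$ in $\F_i$, we say that the oracle has
\begin{itemize}
\item \emph{error} $\delta$ if always $v_i(K_i(D))\ge(1-\delta)v_i(Y)$;
\item \emph{loss} $\rho$ if always $v_i(K_i(D))\ge v_i(Y)-\rho\max_{g\in Y}v_i(g)$.
\end{itemize}
\end{definition}

Since $v_i(Y)\le m\max_{g\in Y}v_i(g)$, an oracle of error $\delta$ has loss $\delta m$. A \emph{query} is a call to an oracle of either kind. Our algorithms are deterministic. Our lower bounds concern the worst-case number of queries of randomized algorithms that succeed with probability at least $2/3$ on every instance. Time is measured in arithmetic operations. An algorithm is \emph{strongly polynomial} if it takes time polynomial in $n$ and $m$ and its numbers have polynomial encoding length.

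\section{Computing FEF1 Allocations with Fewer Queries}
\label{sec:alg}

Throughout this section, every agent has a hereditary family with a membership oracle and an optimization oracle. The following is our main theorem.

\begin{theorem}
\label{thm:main}
Suppose that the optimization oracles have loss $\rho$ for a given $\rho\in[0,1)$, and let $J:=nm\lceil1/(1-\rho)\rceil$. Then an FEF1 allocation can be computed with at most $(\nu+1)(J+1)$ bundle updates and at most $(\nu+1)(J+1)$ rounds. After each agent's values have been sorted, a round takes at most $4n$ queries and $O(nm)$ further time. In particular, $O(n^2\nu m)$ queries suffice if the oracles have error $c/m$ for a constant $c<1$.
\end{theorem}

A small modification also provides approximate FEFx.

\begin{theorem}
\label{thm:fefx}
Suppose in addition that the oracles have error $\delta<1$, and let $\eta\in(0,1]$. Then an allocation that is FEF1 and $\frac{1-\delta}{1+\eta}$-FEFx can be computed within the bounds of Theorem~\ref{thm:main}, with $J$ increased by $O(\nu\log(2m/\nu)/\eta)$, after $nm$ membership queries and one weighted bipartite matching computation.
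\end{theorem}

For $0<\delta\le1/(2m)$, \citet[Theorem~3.1]{lim} obtain FEF1 and $(1-\delta)^2$-FEFx with $O(n^2m/\delta)$ queries. Taking $\rho=1/2$ and $\eta=\delta$, we obtain the same guarantees with $O(n^2\nu\log(2m/\nu)/\delta)$ queries. This bound is never asymptotically larger, and for fixed $n$ it replaces their factor $m$ by $\log m$.

\begin{corollary}
\label{cor:gap}
Under generalized assignment constraints, there is a strongly polynomial algorithm that finds an FEF1 allocation in $O(n^2\nu m^2\log m)$ time. For every fixed $\eta\in(0,1)$, the allocation can also be made $(1-\eta)$-FEFx within this time bound.
\end{corollary}

\subsection{The Algorithm}

Algorithm~\ref{alg} runs in \emph{phases}, each consisting of several \emph{rounds}. During a phase, $(A_1,\dots,A_n)$ is the allocation at its start and $u_i:=v_i(A_i)$.

We first specify how large an improvement must be. Let $w_1\le\dots\le w_m$ be the values of agent $i$, and let $S_j:=w_1+\dots+w_j$, with $S_0:=0$. Put $\theta_i(u):=w_j$ for $S_{j-1}\le u<S_j$, and $\theta_i(S_m):=0$. The \emph{margin} of agent $i$ in the phase is
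\begin{equation}
\label{eq:margin}
\Delta_i:=(1-\rho)\,\theta_i(u_i).
\end{equation}
She \emph{desires} a set $T$ if $T\in\F_i$ and $v_i(T)>u_i+\Delta_i$.

The procedure $\textsc{Shrink}(T,k)$ is that of \citet{lim}, run with this notion of desire. It receives a set $T$ and an agent $k$ who desires it. It performs the following two steps for $i=1,\dots,n$ in turn, and returns the final pair $(T,k)$.
\begin{enumerate}
\item If $T\notin\F_i$ and $i$ desires $K_i(T)$, replace $(T,k)$ by $(K_i(T),i)$.
\item While $T\in\F_i$ and $i$ desires $T\setminus\{h\}$, where $h$ is her least valuable good in $T$, replace $(T,k)$ by $(T\setminus\{h\},i)$.
\end{enumerate}

During a phase, an agent $i$ may hold one \emph{claim} $T_i\in\F_i$, in which case she is a \emph{claimant}. Her \emph{guarantee} $b_i$ equals $f_i(T_i)$ if she is a claimant and $u_i$ otherwise. She \emph{objects} to a set $T$ if $T\in\F_i$ and $f_i(T)>b_i$.

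Claims are turned into disjoint bundles as follows. The \emph{incidence graph} of a family of nonempty sets has a vertex for each set and for each good in their union, and joins each set to its goods. Suppose that this graph is a forest, and choose a root in each component. Write $T^\circ$ for the set of children of $T$. Since each vertex other than a root has exactly one parent, we have:
\begin{itemize}
\item[(F1)] the sets $T^\circ$ are pairwise disjoint, and they cover all goods of the forest except those that are roots;
\item[(F2)] $T^\circ=T$ if $T$ is a root, and otherwise $T^\circ$ is $T$ with one good removed.
\end{itemize}
For example, let the claims be $\{a,b\}$ and $\{c,d\}$, with roots $b$ and $c$. These two goods are left in the charity, so the next set found might be $\{b,c\}$. The three sets form a path, and any one of them can still be handed out whole. Rooting at $\{a,b\}$, for instance, gives the bundles $\{a,b\}$, $\{c\}$, and $\{d\}$.

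\begin{algorithm}[t]
\caption{Computing an FEF1 allocation with claims}
\label{alg}
\begin{algorithmic}[1]
\State $A_i\gets\varnothing$ for all $i\in N$
\Loop \Comment{phase}
 \State delete all claims; for all $i$, set $u_i\gets v_i(A_i)$ and $b_i\gets u_i$, and compute $\Delta_i$
 \Repeat \Comment{round}
  \State root each component of the incidence graph of the claims at a good
  \State $A'_i\gets T_i^\circ$ for claimants, $A'_i\gets A_i$ for all others, and $C'\gets M\setminus\bigcup_iA'_i$ \label{l:trial}
  \If{no agent $i$ desires $K_i(C')$}
   \State \Return $(A'_1,\dots,A'_n)$
  \EndIf
  \State choose $k$ who desires $K_k(C')$, and set $(T,k)\gets\textsc{Shrink}(K_k(C'),k)$ \label{l:shrink}
  \While{some claimant $i$ objects to $T$} \label{l:while}
   \State swap $T$ and $T_i$; then set $b_i\gets f_i(T_i)$ and $k\gets i$
  \EndWhile
  \If{some agent $i$ objects to $T$} \Comment{new claimant}
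   \State $T_i\gets T$ and $b_i\gets f_i(T)$
  \Else \Comment{promotion of $k$}
   \State add $T$ to the incidence graph; root its component at $T$ and all others at goods
   \State $A_k\gets T$, and $A_i\gets T_i^\circ$ for all claimants $i\ne k$
  \EndIf
 \Until{a promotion has occurred}
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}

The lemmas of this subsection hold for any margins with $0\le\Delta_i\le(1-\rho)\theta_i(u_i)$. The first shows that the oracle detects every set that could violate FEF1.

\begin{lemma}
\label{lem:detect}
If $Y\in\F_i$ and $f_i(Y)>u_i$, then agent $i$ desires $Y$, and she desires $K_i(D)$ for every $D\supseteq Y$.
\end{lemma}

\begin{proof}
Since $v_i(Y)>u_i$, there is an index $j$ with $S_{j-1}\le u_i<S_j$, and $Y$ is not contained in the first $j-1$ goods of her sorted order. Hence $\mu:=\max_{g\in Y}v_i(g)\ge w_j=\theta_i(u_i)$. Both $Y$ and $K_i(D)$ are feasible and have value at least $v_i(Y)-\rho\mu=f_i(Y)+(1-\rho)\mu>u_i+\Delta_i$.
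\end{proof}

Call a set $T$ \emph{lean} if $f_i(Y)\le u_i$ for every agent $i$ and every $Y\subsetneq T$ with $Y\in\F_i$. The next lemma adapts Lemma~3.3 of \citet{lim}.

\begin{lemma}
\label{lem:shrink}
\textsc{Shrink} returns a nonempty lean subset $T$ of its input and an agent who desires $T$. If the oracles have error $\delta$, then also $(1-\delta)v_i(Y)\le u_i+\Delta_i$ for every agent $i$ and every $Y\subsetneq T$ with $Y\in\F_i$.
\end{lemma}

\begin{proof}
Each replacement passes to a subset that the new agent $k$ desires, and desired sets are nonempty. Fix an agent $i$ and a set $Y\subsetneq T$ in $\F_i$. Let $U\supseteq T$ be the current set at the end of her turn.

If $U\in\F_i$, then she does not desire her best proper subset of $U$, so she does not desire $Y$. If $U\notin\F_i$, then she made no replacement, so she does not desire $K_i(U)$. In both cases, Lemma~\ref{lem:detect} gives $f_i(Y)\le u_i$. Moreover, $u_i+\Delta_i$ is at least $v_i(Y)$ in the first case and at least $v_i(K_i(U))\ge(1-\delta)v_i(Y)$ in the second.
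\end{proof}

We now show that the claims form a forest, so that the algorithm is well defined.

\begin{lemma}
\label{lem:forest}
Every round is finite, and the following statements hold.
\begin{enumerate}
\item[(a)] At the start of a round, the claims are lean, they are disjoint from the bundles $A_j$ of all non-claimants $j$, and their incidence graph is a forest. After line~\ref{l:shrink} and after each swap, the same is true of the family consisting of the claims and $T$.
\item[(b)] Every claimant $i$ satisfies $T_i\in\F_i$ and $b_i=f_i(T_i)>u_i$. After line~\ref{l:shrink} and after each swap, $k$ desires $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on the rounds of a phase, which starts without claims. By (F1), the set $C'$ contains only the root of each component of the forest. It also avoids the bundles of non-claimants. The set $T\subseteq C'$ obtained in line~\ref{l:shrink} is lean and has at most one neighbor in each component, so adding it creates no cycle. A swap does not change the family consisting of the claims and $T$. If the phase continues, this family becomes the new family of claims, and the set of non-claimants shrinks. This proves (a).

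An agent acquires a claim only by objecting to it. The claim is therefore feasible for her and strictly raises $b_i$, which initially equals $u_i$. By Lemma~\ref{lem:detect}, she desires every claim that she holds during the phase. After a swap, $T$ is a former claim of $k$, so (b) follows from this and Lemma~\ref{lem:shrink}. Finally, each swap raises some $b_i$ within a finite set of values, so the loop in line~\ref{l:while} ends.
\end{proof}

\begin{lemma}
\label{lem:phase}
Suppose that a phase starts with an allocation that is FEF1 between agents.
\begin{enumerate}
\item[(a)] If it ends with a promotion of $k$, the new bundles form an allocation that is FEF1 between agents, and the utility of $k$ exceeds $u_k+\Delta_k$.
\item[(b)] If it ends by returning bundles, these form an FEF1 allocation.
\end{enumerate}
In both cases, no utility decreases.
\end{lemma}

\begin{proof}
In both cases, the bundles are disjoint and feasible by Lemma~\ref{lem:forest}, (F1), and heredity. By (F2), each claimant $i$ who is not promoted receives a value of at least $f_i(T_i)$. Thus every agent $i$ who is not promoted has utility at least $b_i\ge u_i$. A promoted agent receives a set that she desires.

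Since no utility decreases, the FEF1 conditions towards unchanged bundles still hold. A bundle $T_j^\circ$ given to a claimant is a proper subset of a lean set, so the conditions towards it hold too.

In case (a), it remains to consider $T$. Its proper subsets cause no violation because it is lean. Nobody objects to $T$, so each agent $i\ne k$ with $T\in\F_i$ has utility at least $b_i\ge f_i(T)$. In case (b), it remains to consider the charity $C'$. No agent $i$ desires $K_i(C')$, so Lemma~\ref{lem:detect} gives $f_i(Y)\le u_i$ for every $Y\subseteq C'$ in $\F_i$.
\end{proof}

\subsection{Bounding the Number of Rounds}

\begin{lemma}
\label{lem:count}
Every phase has at most $\nu+1$ rounds and updates at most $\nu+1$ bundles. Each agent is promoted at most $m\lceil1/(1-\rho)\rceil$ times in phases in which her margin is given by~\eqref{eq:margin}.
\end{lemma}

\begin{proof}
A claim has at least two goods, because $f_i(T_i)>u_i\ge0$. The sets $T_i^\circ$ in line~\ref{l:trial} are therefore nonempty and disjoint, so there are at most $\nu$ claimants. Every round of a phase except the last adds a claimant, and only the claimants and the promoted agent receive new bundles.

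Now fix an agent and one of her $m$ intervals $[S_{j-1},S_j)$, which has length $w_j$. A promotion that starts in this interval with margin~\eqref{eq:margin} raises her utility by more than $(1-\rho)w_j$. Her utility never decreases, so there are at most $\lceil1/(1-\rho)\rceil$ such promotions. At utility $S_m$, she desires no set.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:fefx} and Corollary~\ref{cor:gap}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The empty allocation is FEF1 between agents. By Lemmas~\ref{lem:phase} and~\ref{lem:count}, the algorithm returns an FEF1 allocation within $J+1$ phases, and the bounds on rounds and updates follow.

A round makes $n$ optimization queries on $C'$. \textsc{Shrink} makes at most one query of each kind per agent, and each agent's turn takes $O(m)$ time using her sorted list. For the set $T$ that it returns, we store the values $f_i(T)$ and the answers to $n$ membership queries. An objection can then be tested in constant time. Guarantees only increase, so an agent who does not object to a set, or who has claimed it, never objects to it later in the phase. Each of the at most $\nu+1$ sets therefore needs only one scan of the agents per round. Finally, the forest has $O(m)$ vertices and can be rooted in $O(m)$ time.
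\end{proof}

For Theorem~\ref{thm:fefx}, we start from a matching that maximizes the product of values, as is done in approximation algorithms for the Nash welfare \citep[e.g.,][]{garg}.

\begin{proof}[Proof of Theorem~\ref{thm:fefx}]
Join agent $i$ to good $g$ if $\{g\}\in\F_i$ and $v_i(g)>0$. Among the matchings of maximum cardinality, choose one with the largest product of values. Run Algorithm~\ref{alg} from the allocation given by this matching, with the margins
\[
\Delta_i:=\min\{(1-\rho)\theta_i(u_i),\ \eta u_i\}.
\]
Let $\gamma:=(1-\delta)/(1+\eta)$. The initial bundles have at most one good, so the initial allocation is FEF1 and $\gamma$-FEFx between agents. Each later bundle is contained in a set returned by \textsc{Shrink}. By Lemma~\ref{lem:shrink}, its proper subsets $Y\in\F_i$ satisfy $\gamma v_i(Y)\le u_i$ when it is created, and utilities never decrease. At termination, each $Y\subseteq C'$ in $\F_i$ satisfies $(1-\delta)v_i(Y)\le v_i(K_i(C'))\le(1+\eta)u_i$. Hence the output is $\gamma$-FEFx, and it is FEF1 by Lemma~\ref{lem:phase}.

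By Lemma~\ref{lem:count}, it remains to count the promotions with $\Delta_k=\eta u_k$. Let $P$ be the set of initially matched agents, and let $p:=|P|$. In any later allocation, assigning to each agent of positive utility the best good in her bundle gives a matching that covers $P$. By maximality, it covers no other agent. Thus only agents in $P$ are promoted, and we may assume that $p\ge1$. By the choice of the initial matching, $\prod_{i\in P}v_i(A_i)$ exceeds its initial value by a factor of at most
\[
\prod_{i\in P}|A_i|\le(m/p)^p.
\]
Each promotion under consideration multiplies this product by more than $1+\eta$. Their number is therefore at most $p\ln(m/p)/\ln(1+\eta)\le2\nu\ln(em/\nu)/\eta$, where we use that $x\ln(em/x)$ increases on $(0,m]$.
\end{proof}

Corollary~\ref{cor:gap} needs one more lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}
\label{lem:oracle}
Under generalized assignment constraints, an optimization oracle of loss $3/4$ has a strongly polynomial implementation that takes $O(m\log m)$ time.
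\end{lemma}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
With $\rho=3/4$, there are $O(n\nu m)$ rounds, each of which takes $O(nm\log m)$ time. Outside the oracle, the algorithm only forms sums of input numbers and margins, so it is strongly polynomial.

For the second statement, let the oracle return the better of the set from Lemma~\ref{lem:oracle} and a $(1-\eta/2)$-approximate knapsack solution. For fixed $\eta$, the latter can be found in $O(m\log m)$ time \citep{ibarra}. Apply Theorem~\ref{thm:fefx} with both of its parameters equal to $\eta/2$, noting that $(1-\eta/2)/(1+\eta/2)\ge1-\eta$. This adds $O(m)$ phases. The initial matching can be found by successive augmenting paths in $O(\nu^2nm)$ time, using products and quotients of values in place of sums and differences.
\end{proof}

\section{Limits of the Oracle Model}
\label{sec:limits}

We now show that Theorem~\ref{thm:main} is tight in the constant $c$ and in its dependence on $m$. The lower bounds are proved for two agents. They extend to any $n\ge2$ by adding agents for whom only the empty set is feasible.

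\subsection{The Required Accuracy for Several Agents}

\begin{theorem}
\label{thm:threshold}
Let $s$ be an integer with $0\le s\le m/2$, and consider hereditary families with membership oracles and optimization oracles of error $1/(m-s)$.
\begin{enumerate}
\item[(a)] An FEF1 allocation can be computed with $n\sum_{t=0}^s\binom mt+O(n^2\nu m^2)$ queries.
\item[(b)] If $s\ge5$, every randomized algorithm needs at least $\frac{2}{3(s-4)}\binom{m-4}{s-5}-2$ queries, even for two agents with the same valuation and the same feasible family.
\end{enumerate}
\end{theorem}

As in Theorem~4.7 of \citet{lim}, the lower bound hides a random feasible set that the optimization oracle may ignore. Their construction duplicates every good to keep a copy of this set in the charity, which costs a factor of two in the error. With a second agent, three additional goods serve the same purpose.

\begin{proof}
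(a) For each agent, query every set of at least $m-s$ goods and list the feasible ones. On input $D$, return the best among $K_i(D)$ and the listed subsets of $D$. An unlisted nonempty feasible set $Y$ has at most $m-s-1$ goods, so
\[
\frac{v_i(Y)}{m-s}\le\Bigl(1-\frac1{m-s}\Bigr)\max_{g\in Y}v_i(g).
\]
The new oracle thus has loss $1-1/(m-s)$, and Theorem~\ref{thm:main} applies.

(b) Let $k:=m-s+1$ and $\zeta:=1/m$. There are $m-4$ \emph{unit} goods of value $1$, one good $z$ of value $\zeta$, and three \emph{large} goods of value $V:=k-1+\zeta/2$. Let $\G$ consist of all sets of at most two goods that are all large, and all sets of at most $k-1$ goods none of which is large. For a set $X$ of $k$ unit goods, give both agents the hereditary family $\F_X:=\G\cup2^{X\cup\{z\}}$.

On input $D$, the optimization oracle returns a fixed most valuable subset of $D$ in $\G$, regardless of $X$. Every set in $\F_X\setminus\G$ has value at most $k+\zeta$ and contains $k-1$ unit goods, which form a set in $\G$. The error is therefore at most
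\[
\frac{1+\zeta}{k+\zeta}\le\frac1{k-1}=\frac1{m-s},
\]
where the inequality is equivalent to $(k-2)\zeta\le1$.

We claim that no FEF1 allocation has both bundles in $\G$. Suppose otherwise. An agent without a large good has utility at most $k-1<V$, while one of her two targets contains two large goods; this violates FEF1. Hence both agents hold large goods, and so they hold nothing else. One of them has utility exactly $V$, and the charity contains $X\cup\{z\}$. Since $f_i(X\cup\{z\})=k-1+\zeta>V$, this is again a violation.

Now fix the random choices of an algorithm with at most $Q$ queries, and run it with the family $\G$. It can succeed on $\F_X$ only if one of the sets queried for membership in this run, or one of the two bundles returned, lies in $\F_X\setminus\G$. Such a set determines at least $k-1$ elements of $X$, which leaves at most $(m-4)-(k-1)=s-4$ choices of $X$. For a uniformly random $X$, the success probability is thus at most $(Q+2)(s-4)/\binom{m-4}{s-5}$. Averaging over the random choices of the algorithm gives the bound.
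\end{proof}

\begin{corollary}
\label{cor:threshold}
Fix $n\ge2$, and consider hereditary families with membership oracles and optimization oracles of error $\delta=\delta(m)$. Polynomially many queries suffice to find an FEF1 allocation if and only if $\delta\le1/m+O(1/m^2)$. If $\delta=c/m$ for a constant $c>1$, then $2^{\Omega(m)}$ queries are necessary.
\end{corollary}

\begin{proof}
For $s\le m/2$, the number $1/(m-s)$ lies between $1/m+s/m^2$ and $1/m+2s/m^2$. If $m^2(\delta-1/m)$ is bounded above, part (a) applies with a constant $s$ for all large $m$. Otherwise, for every constant $s\ge5$, part (b) gives a lower bound of $\Omega(m^{s-5})$ for infinitely many $m$. For $\delta=c/m$, apply (b) with $s=\lfloor m\min\{1/2,\,1-1/c\}\rfloor$.
\end{proof}

\subsection{The Required Accuracy for One Agent}

\citet[Theorem~4.7]{lim} showed that one agent requires exponentially many queries when the error is $c/m$ for a constant $c>2$. Their constant cannot be lowered.

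\begin{theorem}
\label{thm:one}
For one agent with a hereditary family and an optimization oracle of error $2/(m+1)$, an FEF1 allocation can be computed with $m$ queries.
\end{theorem}

\begin{proof}
Identify $M$ with $[m]$ so that the values satisfy $w_1\le\dots\le w_m$. Put $\delta:=2/(m+1)$ and $\alpha:=1-\delta$. For each $j\in[m]$, let $Z_j:=K_1([j])$ and $x_j:=v_1(Z_j)$. Give the agent the set $Z_a$, where $a$ maximizes $x_a-\alpha w_a/2$.

Suppose that a feasible set $Y$ disjoint from $Z_a$ has $f_1(Y)>x_a$, and let $j$ be its largest element. The oracle guarantee and the choice of $a$ give
\[
\alpha(x_a+w_j)<\alpha v_1(Y)\le x_j\le x_a+\alpha(w_j-w_a)/2.
\]
Hence $\delta x_a>\alpha(w_a+w_j)/2$, that is, $x_a>(m-1)(w_a+w_j)/4$. On the other hand, $x_a\le|Z_a|w_a$ and $x_a\le(|Y|-1)w_j$, where $|Z_a|+|Y|\le m$. Therefore
\[
x_a\le\sqrt{|Z_a|(|Y|-1)}\,\sqrt{w_aw_j}\le\frac{m-1}2\cdot\frac{w_a+w_j}2,
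\]
a contradiction.
\end{proof}

\subsection{The Need for Linearly Many Queries}

\begin{theorem}
\label{thm:linear}
Every randomized algorithm that finds an FEF1 allocation for two agents with hereditary families needs $\Omega(m)$ queries, even if the optimization oracles are exact and all values lie in $\{1,3\}$.
\end{theorem}

Together with Theorem~\ref{thm:main}, this shows that the query complexity is $\Theta(m)$ for every fixed $n\ge2$ and every error $c/m$ with constant $0\le c<1$.

The construction contains a hidden path of increasingly valuable sets that are feasible for the two agents in alternation. Whenever the agents hold two consecutive sets, the next one lies in the charity. An exact oracle would reveal the end of the path at once, so we mask the path by many \emph{decoys} of maximum value. Further sets, called \emph{traps}, ensure that an agent cannot keep a decoy in an FEF1 allocation.

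\paragraph{Keys.}
Let $m$ be large, and put $L:=\lfloor m/176400\rfloor$, $d:=1200L$, and $\Sigma:=\mathbb Z_3^3$. A \emph{key} is an element of $\Sigma^d$. We draw \emph{path keys} $x_1,\dots,x_L$ as follows. Independently for each coordinate $c\in[d]$, draw independent uniform $\xi_1,\dots,\xi_{L+2}\in\mathbb Z_3$. For $s\in\{t,t+1,t+2\}$, let the triple $x_t(c)$ have the entry $\xi_s+t$ in position $s\bmod3$. Then:
\begin{itemize}
\item[(K1)] if $t<s\le t+2$, then $x_t$ and $x_s$ differ in every coordinate, since $\xi_s+t\ne\xi_s+s$;
\item[(K2)] each $x_s$ is uniformly distributed and independent of $(x_1,\dots,x_{s-3})$.
\end{itemize}
Independently of these, draw $m^4$ independent uniform \emph{decoy keys}. Let $E$ be the event that any two of the drawn keys, except for the pairs in (K1), agree in at least $d/30$ and at most $d/2$ coordinates. For each such pair, the number of agreements is binomial with parameters $d$ and $1/27$. Hoeffding's inequality and a union bound give $\Pr[E]=1-o(1)$.

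\paragraph{The instance.}
The goods include five \emph{regions} $W,U_1,U_2,V_1,V_2$, which are disjoint copies of $[d]\times\Sigma$, and two \emph{pools} $P_1,P_2$ of $6d$ goods each. This accounts for $147d\le m$ goods, and the remaining goods belong to no feasible set. For a region $R$ and a key $x$, let $R(x)$ consist of the $d$ goods $(c,x(c))$ of $R$. Put
\[
H_i(x):=W(x)\cup U_i(x)\cup V_i(x).
\]
From now on, $\{i,j\}=\{1,2\}$. Agent $i$ values the goods of $U_j\cup V_j$ at $3$ and all other goods at $1$. She owns the following \emph{templates}, each of which has a \emph{cap}:
\begin{itemize}
\item the pool $P_i$, with cap $3d-18L$;
\item for each decoy key $z$, the \emph{trap} $U_j(z)$, with cap $3d-6L$;
\item for each decoy key $z$, the \emph{decoy} $H_i(z)$, with cap $3d$;
\item for each $t\in[L]$ with $t\equiv i\pmod2$, the \emph{path set} $G_t$, with cap $3d-6(L-t)$, where $G_t:=V_j(x_t)$ if $t=i$ and $G_t:=H_i(x_t)$ if $t\ge3$.
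\end{itemize}
A set $S$ lies in $\F_i$ if $S\subseteq G$ and $v_i(S)\le\capv(G)$ for one of her templates $G$. This family is hereditary. We call the templates of the form $H_i(x)$ \emph{long}. All goods of a template have the same value to its owner, all caps are multiples of $3$, and every template other than a pool is worth $3d$ to its owner. By (K1), any three consecutive path sets are pairwise disjoint.

\begin{lemma}
\label{lem:end}
If $E$ holds, then in every FEF1 allocation, the bundle of the owner of $G_L$ is a subset of $G_L$ with at least $3d-18L-1$ goods.
\end{lemma}

\begin{proof}
Let $u_i:=v_i(A_i)$. For each agent, fix a template that witnesses the feasibility of her bundle, and say that she \emph{uses} it. Every template has a subset whose value to its owner equals its cap. Hence FEF1 implies
\begin{equation}
\label{eq:cap}
u_i\ge\capv(G)-3\quad\text{for every template $G$ of agent $i$ that lies in the charity.}
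\end{equation}
At least $3d$ goods of $P_i$ lie in the charity, so also $u_i\ge3d-18L-1$. Thus an agent who does not use her pool lacks at most $18L+1$ goods of the template that she uses. It suffices to show that $G_L$ is used.

\emph{Case 1: nobody uses a long template.} If some agent $i$ uses her pool or a trap, then $u_i\le3d-6L$ and $G_i\subseteq V_j$ lies in the charity. This contradicts~\eqref{eq:cap}, as $\capv(G_i)\ge3d-6L+6$. Otherwise the agents use $G_1$ and $G_2$. Then $G_3$ lies in the charity, which contradicts~\eqref{eq:cap} for agent $1$.

\emph{Case 2: agent $j$ uses a long template and agent $i$ uses her pool.} Here $u_i\le3d-18L$. If $j$ uses $G_t$ with $t<L$, then $G_{t+1}$ lies in the charity, contradicting~\eqref{eq:cap}. Suppose that $j$ uses a decoy $H_j(z)$. Any set $Y$ of $d-6L+2$ goods of the trap $U_j(z)$ is feasible for $i$ and has $f_i(Y)=3d-18L+3>u_i$. Hence $A_j$ contains at most $d-6L+1$ goods of this trap, and $u_j\le3d-6L+1$. But $G_j\subseteq V_i$ lies in the charity, so~\eqref{eq:cap} gives $u_j\ge3d-6L+3$. The only remaining possibility is that $j$ uses $G_L$.

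\emph{Case 3: agent $j$ uses a long template and agent $i$ does not use her pool.} Each good common to the two templates is missing from at least one of the bundles, so the templates share at most $36L+2<d/30$ goods. Both meet a common region, namely $W$, $U_j$, or $V_j$, so their keys agree in fewer than $d/30$ coordinates. By $E$, they are path sets whose indices differ by at most two. Since they have different owners, they are $G_t$ and $G_{t+1}$ for some $t$. If $t+2\le L$, then $G_{t+2}$ lies in the charity, contradicting~\eqref{eq:cap} for the owner of $G_t$. Hence $t+1=L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Order each agent's templates as they are listed above, with the path sets last and in increasing order. On input $D$, her oracle selects the first template $G$ that maximizes $\min\{\capv(G),v_i(D\cap G)\}$, and returns the lexicographically first subset of $D\cap G$ with this value. This oracle is exact. As all values are positive, $D\in\F_i$ if and only if $K_i(D)=D$. We may therefore assume that all queries are optimization queries $(i,D)$.

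Say that $(i,D)$ \emph{exposes} a key $x$ if $|D\cap H_i(x)|>|D\cap H_i(z)|$ for every decoy key $z$. Decoys have the largest cap and precede the path sets. Hence, if $t\ge2$ and a query exposes no $x_s$ with $s>t$, its answer does not change when $G_{t+1},\dots,G_L$ are deleted.

We claim that, with probability $1-o(1)$ over the decoy keys, every query exposes at most a fraction $m^{-2}$ of all keys. Fix $(i,D)$, and let $\lambda$ be the largest integer such that more than a fraction $m^{-2}$ of all keys $x$ satisfy $|D\cap H_i(x)|\ge\lambda$. If some decoy key satisfies this inequality, then at most a fraction $m^{-2}$ of all keys is exposed. The probability that none does is at most $(1-m^{-2})^{m^4}\le e^{-m^2}$. A union bound over the $2^{m+1}$ queries proves the claim.

Now consider an algorithm that makes $Q\le L/3-2$ queries, and fix its random choices. Simulate it by answering query number $r$ as if the path ended at $G_{3r}$; if these answers are inconsistent, let it continue in any fixed way. Treat the bundle that it outputs for the owner of $G_L$ as query number $Q+1$ to that agent. In the simulation, query $r$ depends only on the decoy keys and on $x_1,\dots,x_{3r-3}$. By (K2) and the claim, the probability that some query $r$ exposes some $x_s$ with $s>3r$ is at most
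\[
(Q+1)L/m^2+o(1)\le1/100+o(1).
\]
If this does not happen, then the simulation coincides with the true execution by induction on $r$. Moreover, the output bundle does not expose $x_L$, since $3(Q+1)<L$.

On the other hand, suppose that $E$ holds and the output is FEF1, and let $i$ be the owner of $G_L$. By Lemma~\ref{lem:end}, her bundle $A_i\subseteq H_i(x_L)$ has more than $3d/2$ goods. By $E$, it shares at most $3d/2$ goods with each decoy $H_i(z)$, so it exposes $x_L$. The algorithm therefore succeeds on the random instance with probability at most $1/100+o(1)$. Averaging over its random choices, it succeeds on some instance with probability less than $2/3$. Since $L=\Omega(m)$, the theorem follows.
\end{proof}

\section{Conclusion}

For a fixed number $n\ge2$ of additive agents with hereditary constraints, we have shown that finding an FEF1 allocation takes $\Theta(m)$ queries when the oracle error is $c/m$ for a constant $c<1$, polynomially many when $c=1$, and exponentially many when $c>1$. The same algorithm lowers the running time under generalized assignment constraints to $O(n^2\nu m^2\log m)$.

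Several questions remain. We have not determined the optimal dependence on $n$, and in particular we do not know whether the factor $\nu$ can be removed. Our lower bounds concern the oracle model, so they do not exclude an algorithm for generalized assignment constraints whose running time is nearly linear in $m$. Finally, every constant loss below $1$ suffices, whereas the oracle in Theorem~\ref{thm:threshold}(b) has loss $1+1/m$. It is open whether a loss of exactly $1$ allows polynomially many queries.

\appendix

\section{A Knapsack Oracle of Loss $3/4$}
\label{app}

We use the following known result: a linear program over $[0,1]^m$ with a fixed number of further linear constraints can be solved by a strongly polynomial algorithm in $O(m)$ time \citep{zemel,megiddo}. The rounding below is modeled on that of \citet{caprara} for knapsack problems with a cardinality constraint.

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
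We drop the index of the agent. Delete from $D$ all goods of value zero or of size greater than $B$, and return $\varnothing$ if none remains.

Fix $\tau>0$, and let $D_\tau:=\{g\in D:v(g)\le\tau\}$. We first show how to find, in $O(m)$ time, a feasible subset of $D_\tau$ whose value is within $\tau/2$ of the best one. Let $H:=\{g\in D_\tau:v(g)>\tau/2\}$, and define
\[
\phi(q):=\max\Bigl\{\sum_{g\in D_\tau}v(g)x_g\ :\ x\in[0,1]^{D_\tau},\ \sum_{g\in D_\tau}s(g)x_g\le B,\ \sum_{g\in H}x_g=q\Bigr\}.
\]
The function $\phi$ is concave on its domain, which is an interval starting at $0$. Solving the program without the last constraint gives a maximizer $q^*$ of $\phi$. By concavity, one of $\lfloor q^*\rfloor$ and $\lceil q^*\rceil$ maximizes $\phi$ over the integers in its domain. Let $x$ be an optimal solution for that integer. Its value is at least that of every feasible subset of $D_\tau$.

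We may assume that the constraint columns $(s(g),\mathbf 1_{g\in H})$ of the fractional variables are linearly independent. Indeed, a small move along a linear dependence is feasible in both directions, so it preserves the optimal value, and we can continue until some variable becomes integral. Any three columns are dependent, so each such step takes constant time.

Now at most two variables are fractional, and at most one of them lies outside $H$. Since $\sum_{g\in H}x_g$ is an integer, the number of fractional variables in $H$ is not one. If $x$ is not integral, two cases remain.
\begin{itemize}
\item The only fractional good lies outside $H$. Dropping it loses at most $\tau/2$.
\item The fractional goods are $g,g'\in H$, with $x_g+x_{g'}=1$. We take the one of smaller size and drop the other. This preserves feasibility and loses at most $|v(g)-v(g')|\le\tau/2$.
\end{itemize}

Finally, let $V:=\max_{g\in D}v(g)$, and run this procedure for $\tau=(2/3)^tV$ with $t=0,1,\dots,\lceil\log_{3/2}m\rceil$. Return the best among the resulting sets and a single good of value $V$. This takes $O(m\log m)$ time.

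Consider a nonempty feasible set $Y\subseteq D$, and let $\mu:=\max_{g\in Y}v(g)$. If $\mu\le V/m$, then the single good is worth at least $v(Y)$. Otherwise, one of the thresholds satisfies $\mu\le\tau\le3\mu/2$. Then $Y\subseteq D_\tau$, and the set found for this threshold has value at least $v(Y)-\tau/2\ge v(Y)-3\mu/4$.
\end{proof}

\end{document}
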